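# On the Value of Delayed CSI and Feedback in Cooperative Multiple Access Channels with Separate Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative multiple access channel of Zaidi and Shamai, two encoders send a common message and Encoder 1 also sends a private one. We ask what delayed information is worth to Encoder 1 when the encoders use separate links, so that their signals cannot combine coherently. Encoder 2 knows the past states and has a noiseless one-bit link. Encoder 1 has a finite state-dependent link whose capacity without state information is $C_0$. Let $C_{\rm n},C_{\rm s},C_{\rm f},C_{\rm sf}$ be the largest private rates when Encoder 1 observes nothing, the past states, the past outputs, or both. We determine the closure of the joint range of these five quantities over all such channels. It is described by $0\le C_0\le C_{\rm n}\le C_{\rm s},C_{\rm f}\le C_{\rm sf}\le C_0+1$. Thus, on suitable channels with large alphabets, delayed states at Encoder 1 raise the private capacity from nearly zero to nearly one bit while feedback is nearly useless. The reverse also occurs, and so does the case in which only the two together help. For any rate prescribed in advance, the channels can be chosen so that state descriptions of that rate give almost no gain if they are independent of the private message.

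## I. Introduction

This paper concerns the cooperative multiple access channel (MAC) with delayed channel state information (CSI) studied by Zaidi and Shamai [1]. The channel is governed by i.i.d. states that the decoder does not know. Both encoders hold a common message $W_c$, and Encoder 1 also holds a private message $W_1$.

In [1], the state knowledge of Encoder 1 plays a supporting role. On its own it does not enlarge the capacity region [1, Proposition 4]. When Encoder 2 also knows the states, it lets the two encoders send a shared description of them coherently [1, Examples 4 and 5]. Zaidi and Shamai suggest, without claiming a proof, that Encoder 1 gains little or nothing from a description of its own [1, Remark 2 and Section VI].

We remove the coherent gain by giving the encoders separate links, as in [1, Example 3], and ask what remains. Does Encoder 1 still have any use for the past states? Since delayed states are often likened to output feedback, can either replace the other? One might expect both to be useless. The input of Encoder 1 stays independent of the current state, and Encoder 2 never observes anything that depends on $W_1$.

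Let the link of Encoder 2 carry one bit per use, and let $C_0$ be the capacity of the other link without state information. The four private capacities satisfy the elementary inequalities

$$0\le C_0\le C_{\rm n}\le \min\{C_{\rm s},C_{\rm f}\},\qquad \max\{C_{\rm s},C_{\rm f}\}\le C_{\rm sf}\le C_0+1. \tag{1}$$

Our main result, Theorem 3, is that every vector satisfying (1) is a limit of the capacity vectors of explicit finite channels. The alphabets grow with the required accuracy. Hence delayed CSI and feedback can each increase the private capacity by an unbounded factor. Neither can replace the other, and they can be nearly worthless apart but nearly ideal together.

The same channels show that the suggestion of [1] fails in general. For any prescribed rate $\rho$, they can be chosen so that every description of rate $\rho$ that is independent of $W_1$ is nearly useless. This holds even if Encoder 1 and the decoder receive the description free of charge before transmission.

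We also give a channel with eight inputs for Encoder 1 on which, exactly, $C_{\rm n}=\frac12\log 10$ and $C_{\rm s}=C_{\rm f}=2$.

### A. Related Work

Lapidoth and Steinberg [2], [3] and Li, Simeone and Yener [4] showed that delayed states help in MACs with independent messages, where individual descriptions are useful. For encoders that share messages, the schemes of [1] and [5] use descriptions that are independent of the unshared message. Channels in which an input selects one of several state components appear in [3] and [1, Example 2], and we build on that device. The outer bounds of [1] hold when both encoders know the past states, so they cannot separate $C_{\rm n}$ from $C_{\rm s}$.

The quantity $C_{\rm n}$ is the capacity of a channel with rate-limited state information at the decoder, a problem posed by Ahlswede and Han [6]. It is a relay channel whose relay observes only the state. Special cases are solved in [7], [8], and upper bounds are given in [9]. Achievable rates for relay channels with feedback to the source appear in [10], [11]. In [12], a cooperation facilitator is added to a relay network to improve compress-and-forward. Our model has no such node.

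Feedback is known to increase capacity in some models in which the encoder learns about the state in advance. Examples are the Gaussian channel with a noncausal helper to both terminals [13] and a channel with one-step state lookahead [14]. In the four settings compared here, the encoders know only the past. We are not aware of an earlier result that separates these four capacities.

We borrow three ideas from other areas: symmetric polynomials from key predistribution [15], [16], a single-coordinate form of the density-restoring partition [17], and Shearer's inequality [18].

### B. Outline and Notation

Section II sets up the problem. Section III defines a class of channels and gives outer and inner bounds for it. Section IV contains the small example and the main result, and Section V concludes. The longer proofs are in the Appendix.

Logarithms are to base 2, $h_2$ is the binary entropy function, and $[K]=\{1,\dots,K\}$. For a random variable $Z$ with alphabet $\mathcal Z$, its *deficiency* given $V$ is

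$$\operatorname{def}(Z|V)=\log|\mathcal Z|-H(Z|V).$$

Deficiency is nonnegative, obeys the chain rule, and does not decrease under further conditioning. The *collision probability* of $A$ given $G$ is the random variable $\operatorname{col}(A|G)=\sum_a\Pr\{A=a\mid G\}^2$.

## II. Problem Setup

A *MAC with separate links* has finite alphabets, i.i.d. states $S_i\sim Q_S$, and output $Y=(Y_1,Y_2)$. The component $Y_1$ is produced by a memoryless channel $P_{Y_1|X_1,S}$, and $Y_2=X_2\in\{0,1\}$. The messages $W_c$ and $W_1$ are uniform, have rates $R_c$ and $R_1$, and are independent of each other and of the states. We write $C_0=\max_{P_{X_1}}I(X_1;Y_1)$, with $X_1$ independent of $S$.

**Definition 1.** In a code of length $n$, the input $X_{2,i}$ is a function of $(W_c,S^{i-1})$, and the decoder estimates both messages from $Y^n$. The input $X_{1,i}$ is a function of $(W_c,W_1)$ and of

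- nothing else, in setting $\rm n$;
- $S^{i-1}$, in setting $\rm s$;
- $Y^{i-1}$, in setting $\rm f$;
- $(S^{i-1},Y^{i-1})$, in setting $\rm sf$.

The capacity region $\mathcal C_\kappa$ of setting $\kappa$ is the closure of the set of rate pairs achievable with vanishing average error probability. The *private capacity* $C_\kappa$ is the largest $R_1$ in $\mathcal C_\kappa$.

Settings $\rm s$ and $\rm n$ are the models of [1, Section III] and [1, Theorem 5], respectively. Encoder 2 never receives feedback. The next definition covers all codes in which Encoder 1 uses the states only through a shared description of limited rate.

**Definition 2.** Fix $\rho\ge0$. In setting $\rm d$, a function of $(W_c,S^n)$ with at most $2^{n\rho}$ values is given to Encoder 1 and to the decoder before transmission. In all other respects the setting is the same as $\rm n$. Its private capacity is $C_{\rm d}=C_{\rm d}(\rho)$.

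Clearly $C_{\rm n}\le C_{\rm d}(\rho)$.

**Proposition 1.** *Every MAC with separate links satisfies (1). Moreover, $R_c+R_1\le C_0+1$ throughout $\mathcal C_{\rm sf}$.*

**Proof:** The state $S_i$ is independent of the messages, the past and $X_{1,i}$ jointly. So $(W_c,W_1,Y_1^{i-1})\leftrightarrow X_{1,i}\leftrightarrow Y_{1,i}$ is a Markov chain, and

$$I(W_c,W_1;Y^n)\le I(W_c,W_1;Y_1^n)+n\le n(C_0+1).$$

Fano's inequality gives the sum-rate bound. The other inequalities hold because side information can be ignored. ∎

Let $\mathcal P$ denote the set of vectors $\mathbf c=(c_0,c_{\rm n},c_{\rm s},c_{\rm f},c_{\rm sf})$ that satisfy the inequalities (1).

## III. Channels with Locks and Carriers

Fix $\mathbf c\in\mathcal P$ and integers $\tau\ge2$ and $K\ge4$, and put $L=K\tau$. Let $m$ be an integer with $m\ge c_0+1$ and $2^m\ge L$. Let $\mathbb F$ be the field with $2^m$ elements, and fix a subset $\mathcal Q\subseteq\mathbb F$ of size $q=2^{\lceil\sqrt m\,\rceil}$.

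Let $\mathcal Z_k$ be the space of symmetric polynomials over $\mathbb F$ in $k$ variables that have degree less than $L$ in each variable. For $Z\in\mathcal Z_K$ and $a\in\mathbb F$, write $Z[a]=Z(a,\cdot,\dots,\cdot)\in\mathcal Z_{K-1}$. Lagrange interpolation gives the following fact.

> **(P)** For any distinct $a_1,\dots,a_L\in\mathbb F$, the values of $Z$ on the multisets of size $K$ drawn from these points form a coordinate system for $\mathcal Z_K$. The polynomial $Z[a_l]$ corresponds bijectively to the coordinates whose multiset contains $a_l$.

In particular, $Z[a]$ is uniform when $Z$ is. The dimension $M=\binom{L+K-2}{K-1}$ of $\mathcal Z_{K-1}$ does not depend on $m$.

In the channel $\mathsf N(\mathbf c,\tau,K,m)$, the link of Encoder 1 consists of six parallel components, each with its own input. In the table, $x\in\mathbb F$ and $(u,k)\in\mathbb F^K\times[K]$. For types 2–4, $Z[A]$ means $Z(A)$.

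| Type | Name | Input | State | Address $A$ | Output |
|---|---|---|---|---|---|
| 0 | clear | $x$ | none | none | $x$ |
| 1 | pad | $x$ | $Z\in\mathbb F$ | none | $x+Z$ |
| 2 | state lock | $x$ | $h:\mathbb F\to[K]$, $Z:[K]\to\mathbb F$ | $h(x)$ | $(A,\,x+Z[A])$ |
| 3 | noise lock | $x$ | $Z:[K]\to\mathbb F$ | uniform on $[K]$ | $(A,\,x+Z[A])$ |
| 4 | list carrier | $(u,k)$ | $Z:\mathbb F^K\to\mathbb F$ | $u$ | $u_k+Z[A]$ |
| 5 | polynomial carrier | $x$ | $h:\mathbb F\to\mathcal Q$, $Z\in\mathcal Z_K$ | $h(x)$ | $x+Z[A]$ |

All the objects $h$ and $Z$ are uniform and mutually independent, and they are drawn afresh at each use. The address of type 3 is independent channel noise and is not part of the state. The output of type 5 is a polynomial, with $x$ added to its constant term.

At each use, component $j$ is independently *active* with probability $\beta_j/m$, where

$$\begin{aligned}
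\beta_0&=c_0, & \beta_1&=c_{\rm n}-c_0, & \beta_2&=c_{\rm s}-c_{\rm n},\\
\beta_3&=c_{\rm sf}-c_{\rm s}, & \beta_4&=c_{\rm sf}-c_{\rm f}, & \beta_5&=c_{\rm f}-c_{\rm n}.
\end{aligned}$$

An inactive component outputs an erasure. The channel state $S$ consists of the activity flags and the states of the active components. We put $\beta=\sum_j\beta_j$.

When active, components 1–5 have uniform outputs whatever their inputs. Hence $C_0=c_0$.

### A. Outer Bounds on the Private Capacities

Put $c_{\rm d}=c_{\rm n}$ and

$$\eta_K=\frac{1+\log(2e\log K)}{\log K}.$$

Note that $\eta_K\ge 2/K$ and that $\eta_K\to0$ as $K\to\infty$.

**Theorem 1.** *Fix $\mathbf c,\tau,K$ and $\rho\ge0$. For each $\kappa\in\{\rm d,s,f,sf\}$, the channel $\mathsf N(\mathbf c,\tau,K,m)$ satisfies*

$$C_\kappa\le c_\kappa+\frac{1+\rho+\beta}{\tau}+\beta\tau^2\eta_K+o(1)\qquad\text{as }m\to\infty.$$

**Proof:** See Appendices A and B.

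**Remark 1.** The proof uses a genie that reveals very little about the message. The genie either fixes an input or leaves it spread over many values. A fixed input carries no further information. A spread input usually has a spread address, and a short description of the state says little about $Z[A]$ when $A$ is spread. The difficulty is that an informed encoder can make later inputs depend on earlier addresses, so the genie may reveal addresses as well. We control this by running the code twice on the same states and counting address collisions.

### B. Inner Bounds on the Capacity Regions

**Theorem 2.** *For each $\kappa\in\{\rm n,s,f,sf\}$, the region $\mathcal C_\kappa$ of $\mathsf N(\mathbf c,\tau,K,m)$ contains the pair*

$$R_c=c_0+1-c_\kappa,\qquad R_1=\max\Big\{0,\;c_\kappa-\frac{K\log q}{m}\Big\}.$$

**Proof:** See Appendix C.

**Remark 2.** A lock hides a message symbol under one of $K$ keys. Encoder 2 learns the list of keys but not which one was used. Encoder 1 may learn the key afterwards, but it cannot reach the decoder through types 1–5 without help. A carrier combines these two kinds of knowledge. Encoder 1 sends the key through it, and Encoder 2 opens it with about $m$ bits that work for every key on the list. The key is an individual description of the state, because it is selected by an address that Encoder 2 does not know.

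## IV. Delayed Information at Encoder 1

### A. On the Utility of Delayed Information

A strict gain occurs already with small alphabets.

**Example 1.** Let $X_1=(A,D)\in\{0,1\}\times\{0,1\}^2$. Let $S=(T_0,T_1)$, where $T_0$ and $T_1$ are independent and uniform on $\{0,1\}^2$, and let

$$Y_1=(A,\;D\oplus T_A).$$

Then $C_0=1$, $C_{\rm n}=\frac12\log10\approx1.661$, and $C_{\rm s}=C_{\rm f}=C_{\rm sf}=2$.

**Proof:** See Appendix D.

The optimal scheme in this example uses a description that is independent of $W_1$. For the channels below, such descriptions do not suffice.

### B. Capacity Results

**Theorem 3.** *The closure of the set of vectors $(C_0,C_{\rm n},C_{\rm s},C_{\rm f},C_{\rm sf})$, taken over all MACs with separate links, is $\mathcal P$. More precisely, for every $\mathbf c\in\mathcal P$, $\rho\ge0$ and $\epsilon>0$, there is such a MAC with*

$$C_0=c_0,\qquad |C_\kappa-c_\kappa|\le\epsilon\ \ \text{for }\kappa\in\{\rm n,s,f,sf\},\qquad C_{\rm d}(\rho)\le c_{\rm n}+\epsilon.$$

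**Proof:** The set $\mathcal P$ is closed, and it contains every capacity vector by Proposition 1. For the other direction, take $\mathsf N(\mathbf c,\tau,K,m)$. Choose $\tau$ so that $(1+\rho+\beta)/\tau\le\epsilon/3$, and then $K$ so that $\beta\tau^2\eta_K\le\epsilon/3$. For large $m$, Theorem 1 and the inequality $C_{\rm n}\le C_{\rm d}(\rho)$ give the upper bounds. Theorem 2 gives the lower bounds, since $K\log q/m\to0$. ∎

**Corollary 1.** *For every $\epsilon>0$ and $\rho\ge0$, each of the following holds for some MAC with separate links that has $C_0=0$ and $C_{\rm n}\le C_{\rm d}(\rho)\le\epsilon$:*

1. $C_{\rm s}\ge1-\epsilon$ *and* $C_{\rm f}\le\epsilon$;
2. $C_{\rm f}\ge1-\epsilon$ *and* $C_{\rm s}\le\epsilon$;
3. $C_{\rm sf}\ge1-\epsilon$ *and* $\max\{C_{\rm s},C_{\rm f}\}\le\epsilon$.

**Proof:** Take $\mathbf c=(0,0,1,0,1)$, $(0,0,0,1,1)$ and $(0,0,0,0,1)$ in Theorem 3. ∎

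**Remark 3.** In the codes of [1, Theorem 3], Encoder 1 depends on the states only through bin indices computed from $(W_c,S^n)$. Their rate is below $I(X_2;Y)\le1$, so these codes fall under Definition 2 with $\rho=1$. On the first channel of Corollary 1, taken with $\rho\ge1$, they achieve a private rate of at most $\epsilon$. The private capacity in the model of [1, Section III] is at least $1-\epsilon$.

**Remark 4.** With $R_c=0$, Encoder 2 is a pure helper. Corollary 1 therefore shows that feedback to the transmitter can increase the capacity in the Ahlswede–Han problem [6] by an unbounded factor. The same is true of strictly causal state information at the transmitter.

## V. Concluding Remarks

For cooperative MACs with separate links, the elementary inequalities (1) describe the closure of the joint range of the private capacities. Delayed states at the encoder that holds both messages can therefore account for almost all of the private rate, with no coherent transmission involved.

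The result concerns the class of channels as a whole and gives no capacity formula for an arbitrary member. The channels that approach the extremes have very large alphabets. We have not determined the largest gain for alphabets of a given size, nor which boundary points of $\mathcal P$ are attained exactly.

## Appendix

### A. Two Lemmas

We use two standard facts. The first is a form of Shearer's inequality. If $Z=(Z_1,\dots,Z_r)$ and each index lies in at most $k$ of the sets $\mathcal A_1,\dots,\mathcal A_\ell\subseteq[r]$, then

$$\sum_l\operatorname{def}(Z_{\mathcal A_l})\le k\operatorname{def}(Z). \tag{A-1}$$

It follows by summing $\operatorname{def}(Z_{\mathcal A_l})\le\sum_{i\in\mathcal A_l}\operatorname{def}(Z_i|Z^{i-1})$ over $l$. The second is the variational inequality for relative entropy,

$$\mathbb E_P[f]\le D(P\|Q)+\log\mathbb E_Q[2^f]. \tag{A-2}$$

**Lemma 1.** *Let $U_1,\dots,U_k$ be finite random variables and let $\Lambda>1$. There is a function $B$ of them, with $H(B)\le k\log(e\Lambda)$, that has the following property. Given any value of $B$, each $U_t$ is either deterministic ("fixed") or has all its probabilities at most $1/\Lambda$ ("spread").*

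**Proof:** Ask questions one at a time. As long as some event $\{U_t=u\}$ has probability $p\in(1/\Lambda,1)$ given the previous answers, ask whether it occurred. Each answer shrinks the support, so the process stops, and it stops with the required property. Let $B$ be the list of answers.

By the chain rule, $H(B)$ is the expected sum of $h_2(p)$ over the questions asked. Each term satisfies $h_2(p)\le p\log(e/p)\le p\log(e\Lambda)$. The expected sum of the values $p$ is the expected number of positive answers. This is at most $k$, because each positive answer fixes a new variable. ∎

Put $\nu=\tau^2$ for types 2–4 and $\nu=ML^2$ for type 5.

**Lemma 2.** *Consider one of the types 2–5. Let $Z$ have an arbitrary distribution on its alphabet, let $\Theta$ be jointly distributed with $Z$, and let the address $A$ be a function of $\Theta$. Then*

$$\operatorname{def}(Z[A]\,|\,\Theta)\le\frac1\tau\operatorname{def}(Z)+K\,I(\Theta;Z)+\nu m\,\mathbb E\operatorname{col}(A|Z).$$

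**Proof:** Let $(\ell,b)=(\tau,m)$ for types 2–4 and $(\ell,b)=(L,Mm)$ for type 5. Then $Z[A]$ has an alphabet of size $2^b$, and $b\ell^2=\nu m$. For distinct addresses $a_1,\dots,a_\ell$ and any law of $Z$,

$$\frac1\ell\sum_{l}\operatorname{def}(Z[a_l])\le\frac1\tau\operatorname{def}(Z). \tag{A-3}$$

For types 2–4 this is (A-1) with $k=1$. For type 5 it is (A-1) with $k=K$, by (P), because a multiset of size $K$ contains at most $K$ of the points.

Let $\Theta_1,\dots,\Theta_\ell$ be conditionally independent copies of $\Theta$ given $Z$, with addresses $A_1,\dots,A_\ell$. Condition on a value of $\Theta^\ell$. Use (A-3) if the addresses are distinct, and bound each deficiency by $b$ otherwise. This gives

$$\begin{aligned}
\operatorname{def}(Z[A]\,|\,\Theta)&\le\frac1\ell\sum_l\operatorname{def}(Z[A_l]\,|\,\Theta^\ell)\\
&\le\frac1\tau\operatorname{def}(Z|\Theta^\ell)+b\Pr\{A_1,\dots,A_\ell\text{ are not distinct}\}.
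\end{aligned}$$

The last probability is at most $\ell^2\,\mathbb E\operatorname{col}(A|Z)$. By conditional independence,

$$\operatorname{def}(Z|\Theta^\ell)=\operatorname{def}(Z)+I(\Theta^\ell;Z)\le\operatorname{def}(Z)+\ell\, I(\Theta;Z).$$

Finally, $\ell/\tau\le K$. ∎

### B. Proof of Theorem 1

Here $o(1)$ denotes a quantity that depends only on $(\mathbf c,\rho,\tau,K,m)$ and vanishes as $m\to\infty$.

*1) Slots.* Fix a code of length $n$ and a value of $W_c$ whose conditional error probability is at most the average. Let $J$ consist of $X_2^n$ and, in setting $\rm d$, the free description. Then $J$ is a function of $S^n$ with at most $2^{n(1+\rho)}$ values.

The activity flags of the whole block are independent of $W_1$. We condition on their values until Step 7. Call each active use of a component a *slot*, and number the slots $t=1,\dots,N$ in order of time.

Slot $t$ has input $\bar X_t$ and state $\bar S_t=(h_t,Z_t)$, where absent entries are constants. These states are independent and uniform. For types 2–5, let $A_t$ be the address and $\nu_t$ the weight in Lemma 2. Let $\bar Y_t$ be the output, with the address removed in the case of a lock. Thus $\bar Y_t$ is $Z_t[A_t]$ plus a function of $\bar X_t$.

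Let $\Theta$ consist of $W_1$ and the addresses of all type-3 slots. It is independent of $\bar S^N$. In settings $\rm s,f,sf$, the input $\bar X_t$ is a function of $W_1$, $\bar S^{t-1}$ and the earlier type-3 addresses. In setting $\rm d$, it is a function of $(W_1,J)$.

*2) The genie.* In each setting we declare some types *free* and some variables *tracked*, and we choose a threshold $\Lambda$.

| Setting | Free types | Tracked variables | $\Lambda$ |
|---|---|---|---|
| $\rm d$ | 0, 1 | inputs of types 2, 4, 5 | $m^2$ |
| $\rm s$ | 0, 1, 2 | inputs of types 4, 5 | $m^2$ |
| $\rm sf$ | 0, 1, 2, 3 | inputs of types 4, 5 | $m^2$ |
| $\rm f$ | 0, 1, 5 | inputs of type 2, lists $u$ of type 4 | $\log K$ |

Let $\mathcal F$ be the set of slots of free type. In setting $\kappa$, the numbers $\beta_j$ of the free types add up to $c_\kappa$.

For each value of $\bar S^N$, apply Lemma 1 to the conditional law of the tracked variables, choosing the questions by a fixed rule that depends only on that law. Call the result $B$, and put $G=(B,\bar S^N)$. Then

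$$I(\Theta;G)\le H(B|\bar S^N)\le N\log(e\Lambda). \tag{B-1}$$

Let $\mathcal I$ consist of the slots whose tracked variable is spread, together with the type-3 slots that are not free.

Let $\Gamma$ consist of $J$, the set $\mathcal I$, and the values of the fixed tracked variables. There is one exception: for a fixed slot of type 4 in settings $\rm d,s,sf$, we put its output in $\Gamma$ in place of its input. Finally, put

$$\Omega=\big(\Gamma,(\bar S_t)_{t\notin\mathcal I}\big).$$

Both $\Gamma$ and $\Omega$ are functions of $G$.

All channel outputs can be recovered from $\Omega$, $\bar Y_{\mathcal I}$, the inputs of the free slots, and at most one symbol of $[K]$ per slot. That symbol is the address of a lock or the index $k$ of a list carrier. Hence

$$I(W_1;Y^n,J)\le m|\mathcal F|+N\log K+I(\Theta;\Omega,\bar Y_{\mathcal I}). \tag{B-2}$$

*3) The main inequality.* For slots of types 2–5, let $\gamma_t=\mathbb E\big[\mathbf 1\{t\in\mathcal I\}\operatorname{col}(A_t|G)\big]$. We claim that

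$$I(\Theta;\Omega,\bar Y_{\mathcal I})\le K\,I(\Theta;G)+\frac1\tau I(\Gamma;\bar S^N|\bar S_{\mathcal F})+m\sum_t\nu_t\gamma_t. \tag{B-3}$$

Put $V_t=(\Omega,\bar S^{t-1},h_t)$. Since $\Omega$ contains $J$, the pair $(\Theta,V_t)$ determines $\bar X_t$, $A_t$ and the outputs of all earlier slots. Each value $\omega$ of $\Omega$ determines $\mathcal I$, and the chain rule gives

$$\begin{aligned}
I(\Theta;\bar Y_{\mathcal I}\,|\,\Omega=\omega)&\le\operatorname{def}(\bar Y_{\mathcal I}\,|\,\Theta,\Omega=\omega)\\
&\le\sum_{t\in\mathcal I}\operatorname{def}\big(Z_t[A_t]\,\big|\,\Theta,\bar S^{t-1},h_t,\Omega=\omega\big).
\end{aligned}$$

Apply Lemma 2 conditionally on each value of $V_t$ for which $t\in\mathcal I$. Then average and sum over $t$. The three terms of the lemma are bounded as follows.

- *Deficiency terms.* Given a value of $\Gamma$, expand the deficiency of $\bar S_{\mathcal F^c}$ given $\bar S_{\mathcal F}$ by the chain rule. Take first the slots outside $\mathcal I$, and then those in $\mathcal I$ in increasing order, with $h_t$ before $Z_t$. For $t\in\mathcal I$, the term for $Z_t$ is conditioned exactly on $V_t$. All terms are nonnegative. So, before division by $\tau$, the total is at most $\operatorname{def}(\bar S_{\mathcal F^c}|\bar S_{\mathcal F},\Gamma)=I(\Gamma;\bar S^N|\bar S_{\mathcal F})$.
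- *Information terms.* Their total is at most $K\,I(\Theta;\bar S^N|\Omega)$. After adding $I(\Theta;\Omega)$, we obtain at most $K\,I(\Theta;\Omega,\bar S^N)\le K\,I(\Theta;G)$.
- *Collision terms.* The pair $(V_t,Z_t)$ is a function of $G$ and determines whether $t\in\mathcal I$. By Jensen's inequality, $\mathbb E[\mathbf 1\{t\in\mathcal I\}\operatorname{col}(A_t|V_t,Z_t)]\le\gamma_t$.

This proves (B-3).

*4) The information in $\Gamma$.* In every setting,

$$I(\Gamma;\bar S^N|\bar S_{\mathcal F})\le n(1+\rho)+N(m+1+\log K). \tag{B-4}$$

In settings $\rm d,s,sf$, this holds because $\Gamma$ consists of $J$, a subset of $[N]$, and at most one element of $\mathbb F$ per slot.

In setting $\rm f$, the variable $\Gamma$ may contain whole lists, but it is a function of $(W_1,Y^n,\mathcal I)$. Since $W_1$ is independent of the states,

$$I(\Gamma;\bar S^N|\bar S_{\mathcal F})\le H(\Gamma|W_1,\bar S_{\mathcal F})\le N+H(Y^n|W_1,\bar S_{\mathcal F}).$$

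Given $\bar S_{\mathcal F}$, the output of a free slot is a function of $W_1$ and the earlier outputs. Every other slot outputs at most $m+\log K$ bits, and the link of Encoder 2 outputs $n$ bits. This gives (B-4).

In the next two steps we show that

$$\sum_t\nu_t\gamma_t\le N\tau^2\eta_K+o(1)\,(N+n/m). \tag{B-5}$$

Two cases are immediate.

- In settings $\rm d,s,sf$, a spread input of type 4 gives each address probability at most $K/m^2$. So $\gamma_t=o(1)$ for type 4.
- In settings $\rm d,s$, the variable $G$ is a function of $(W_1,\bar S^N)$. So $\gamma_t=1/K\le\eta_K$ for type 3.

*5) Collisions in settings $\rm s,f,sf$.* Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $G$. Run the code on $(\Theta',\bar S^N)$, and mark the resulting variables with primes. Then

$$\gamma_t=\Pr\{t\in\mathcal I,\ A_t=A_t'\}.$$

Say that an *accident* occurs at a slot of type 2 or 5 if $\bar X_t\ne\bar X_t'$ and $A_t=A_t'$. At a slot of type 3, say that one occurs if $A_t=A_t'$. There are no accidents at other slots. Given $G$, two copies of a spread variable agree with probability at most $1/\Lambda$. Therefore

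$$\gamma_t\le1/\Lambda+\Pr\{\text{accident at }t\} \tag{B-6}$$

for type 5 in settings $\rm s,sf$, and for types 2–4 in setting $\rm f$.

In settings $\rm s,sf$, let $\alpha$ count the accidents of type 5, and put $r=q$. In setting $\rm f$, let $\alpha$ count those of types 2 and 3, and put $r=K$.

Let $P$ be the joint law of $(\Theta,\Theta',\bar S^N)$, and let $P^\circ$ be the product of its three marginals. Each of $\Theta$ and $\Theta'$ is independent of $\bar S^N$, so

$$D(P\|P^\circ)=I(\Theta;\Theta'|\bar S^N)\le H(B|\bar S^N)\le N\log(e\Lambda).$$

Under $P^\circ$, condition on both messages and on the states and type-3 addresses of both runs before slot $t$. This determines $\bar X_t$ and $\bar X_t'$. The map $h_t$, or the pair of type-3 addresses at slot $t$, is still uniform. So a counted accident has conditional probability at most $1/r$, and induction over the slots gives

$$\mathbb E_{P^\circ}[r^\alpha]\le\Big(1+\frac{r-1}r\Big)^N\le2^N.$$

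By (A-2) with $f=\alpha\log r$,

$$\mathbb E_P[\alpha]\le\frac{N\log(2e\Lambda)}{\log r}. \tag{B-7}$$

In settings $\rm s,sf$ we have $\Lambda=m^2$ and $\log r\ge\sqrt m$. By (B-6) and (B-7), the slots of type 5 contribute $o(1)N$ to (B-5). In setting $\rm f$, the same two inequalities give $\sum_t\gamma_t\le N\eta_K$, and every slot that can lie in $\mathcal I$ has $\nu_t=\tau^2$. Thus (B-5) holds in these three settings.

*6) Collisions in setting $\rm d$.* The conditional law of the inputs given $\bar S^N$ depends only on $J$, so $B$ is a function of $(W_1,J)$. Consequently, given $(J,B)=(j,b)$, the message is independent of $\bar S^N$, and $\bar S^N$ has its conditional law given $J=j$.

Fix $(j,b)$ and a spread slot $t$ of type 2 or 5. Put $r=K$ or $r=q$, respectively, and let $p$ be the conditional law of $\bar X_t$. Then

$$\operatorname{col}(A_t|G)\le\mu(h_t),\qquad\text{where }\ \mu(h)=\max_a\,p\big(h^{-1}(a)\big).$$

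We have $\Lambda p(x)\le1$ for all $x$, and $2^y-1\le y$ on $[0,1]$. So for a uniform map $h$,

$$\mathbb E\big[2^{\Lambda\mu(h)}\big]\le r\prod_x\Big(1+\frac{2^{\Lambda p(x)}-1}{r}\Big)\le r\,e^{\Lambda/r}.$$

Apply (A-2) to the law of $h_t$ given $J=j$, and average over $(j,b)$. With $\Lambda=m^2$ this gives

$$\gamma_t\le\frac2r+\frac{\log r+\operatorname{def}(h_t|J)}{m^2}.$$

Moreover,

$$\sum_t\operatorname{def}(h_t|J)\le\operatorname{def}(\bar S^N|J)=I(J;\bar S^N)\le n(1+\rho).$$

Since $2/K\le\eta_K$ and $2/q=o(1)$, we obtain (B-5) in setting $\rm d$ as well.

*7) Averaging.* Combine (B-1)–(B-5). The resulting bound is affine in $N$ and $|\mathcal F|$. Over the activity flags, $\mathbb E[N]=n\beta/m$ and $\mathbb E[m|\mathcal F|]=nc_\kappa$. The terms $N\log K$ and $KN\log(e\Lambda)$ therefore contribute $n\cdot o(1)$, and

$$\frac1n I(W_1;Y^n,J\mid\text{flags})\le c_\kappa+\frac{1+\rho+\beta}{\tau}+\beta\tau^2\eta_K+o(1).$$

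Fano's inequality, with $n\to\infty$ and $m$ fixed, completes the proof. ∎

### C. Proof of Theorem 2

Rates are stated up to an arbitrarily small loss, which suffices because the regions are closed.

*1) Types 0 and 1.* Type 0 is an erasure channel of capacity $\beta_0$. Type 1 becomes an erasure channel of capacity $\beta_1$ once Encoder 2 sends the values $Z$ of its active uses. This takes rate $\beta_1$ on the link of Encoder 2. These two components give private rate $c_{\rm n}$ in every setting.

*2) Opening one lock.* Encoder 1 sends an uncoded message symbol $x\in\mathbb F$ through an active lock. The decoder receives $A$ and $x+u_A$, where $u=(Z(1),\dots,Z(K))$. Encoder 2 learns $u$. The key $u_A$ is then delivered through a later active carrier, whose state we mark with primes.

- *List carrier.* If Encoder 1 knows $(u,A)$, it uses this pair as the input. The output is $u_A+Z'(u)$. Encoder 2 sends $Z'(u)$, which takes $m$ bits.
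- *Polynomial carrier.* If Encoder 1 knows $u_A$, it uses $u_A$ as the input. Encoder 2 sends $v_k=h'(u_k)$ for all $k\in[K]$, together with $Z'(v_1,\dots,v_K)$. This takes $m+K\log q$ bits. The decoder evaluates the output polynomial $u_A+Z'(v_A,\cdot,\dots,\cdot)$ at $(v_k)_{k\ne A}$. By symmetry, the result is $u_A+Z'(v_1,\dots,v_K)$.

In both cases the decoder recovers $u_A$, and then $x$.

*3) Usable locks and carriers.* Recall that $\beta_2+\beta_3=\beta_4+\beta_5$.

- In setting $\rm s$, Encoder 1 learns $(u,A)$ for state locks and can use either carrier. This supports rate $\beta_2$.
- In setting $\rm f$, it learns $u_A$ for both locks by subtracting its input from the output, and it can use the polynomial carrier. This supports rate $\beta_5$.
- In setting $\rm sf$, it learns $(u,A)$ for both locks and can use either carrier. This supports rate $\beta_2+\beta_3$.

In each case the supported rate is $c_\kappa-c_{\rm n}$.

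*4) Scheduling.* Transmit in many blocks of length $n$, and fix $\delta>0$. With probability tending to one, each block contains at least $\lfloor(1-\delta)n\beta_j/m\rfloor$ active uses of each type $j$. In settings $\rm s,f,sf$, Encoder 1 learns the past activity flags, so it can repeat an input until the component has been active.

The lock uses of one block are matched, in a fixed order, with carrier uses of the next block. Encoder 2 knows this matching from the flags, and it sends the opening bits in the block after that.

Use the locks at rate $(c_\kappa-c_{\rm n})/(1+\zeta)$, where $\zeta=K\log q/m$. Since $c_\kappa-c_{\rm n}\le1$, the total private rate is at least $c_\kappa-\zeta$. The load on the link of Encoder 2 is at most $\beta_1+c_\kappa-c_{\rm n}=c_\kappa-c_0$. The rest of that link carries $W_c$. ∎

### D. Analysis of Example 1

Without state information, $D\oplus T_A$ is uniform for every input. So $C_0=1$.

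*Settings $\rm s,f,sf$.* Let $D_i$ carry two message bits. Put $A_1=0$, and let $A_{i+1}$ be the first bit of $T_{A_i,i}$. Encoder 1 learns this bit from either the state or the output. Encoder 2 computes each $A_i$ recursively from the states, and it sends the second bit of $T_{A_i,i}$ at time $i+1$. The decoder sees both bits and recovers $D_i$. This achieves rate 2, which is optimal by Proposition 1.

*Setting $\rm n$.* Let Encoder 2 describe $T_0$ for half of the channel uses. In those uses five inputs can be distinguished, namely the four with $A=0$ and one with $A=1$. In the other uses two inputs can be distinguished. The rate is $\frac12\log5+\frac12=\frac12\log10$.

For the converse, fix $W_c$. Put $J=X_2^n$ and $r_{a,i}=I(J,S^{i-1};T_{a,i})\in[0,2]$. The state components are independent, so

$$\sum_i(r_{0,i}+r_{1,i})\le I(J;S^n)\le n.$$

Since $W_1$ determines $X_1^n$ and is independent of $(J,S^n)$,

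$$\begin{aligned}
I(W_1;Y^n)&\le\sum_i\big[H(Y_{1,i})-H(Y_{1,i}|W_1,J,S^{i-1})\big]\\
&\le\sum_i\Big[H(A_i)+\sum_a\Pr\{A_i=a\}\,r_{a,i}\Big]\le\sum_i\log\big(2^{r_{0,i}}+2^{r_{1,i}}\big).
\end{aligned}$$

Let $\lambda=\frac12\log\frac52$. The convex function $\log(2^{r_0}+2^{r_1})$ is at most $1+\lambda(r_0+r_1)$ at the four corners of $[0,2]^2$, and hence on the whole square. Fano's inequality now gives $C_{\rm n}\le1+\lambda=\frac12\log10$. ∎
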